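# Reconstructing Phylogenies from Logarithmically Many Sites via Transfer Operator Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider recovering a binary tree with $n$ leaves from independent samples of a Markov model on it, observed only at the leaves. In the Kesten–Stigum regime, $O(\log n)$ samples are known to suffice if the model is symmetric, or reversible with branch lengths on a grid. Mossel, Roch and Sly removed the grid for reversible and Gaussian models, using $O(\log^2 n)$ samples and a balanced tree. They asked whether $O(\log n)$ samples suffice and whether general trees can be handled. We answer both questions positively with a polynomial-time algorithm. The guarantee extends to the general Markov model, where every edge has its own unknown transition matrix, provided the singular values of the edge operators are at least a constant greater than $1/\sqrt2$. This threshold is sharp for every number of states. In the spirit of Koopman operator regression, the algorithm estimates conditional expectation operators between hidden vertices and uses their singular vectors to build ancestral features.

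## 1 Introduction

Markov models on trees are the standard description of molecular evolution, and they also serve as latent variable models in signal processing and network tomography. Each site of a sequence alignment is an independent sample of such a model, seen at the $n$ leaves. Since sequences have limited length, a basic question is how many sites are needed to recover the tree.

For the general Markov model, polynomially many sites suffice [5]. Steel [18] conjectured that for the two-state symmetric model this drops to $O(\log n)$ once the correlation across every edge exceeds $1/\sqrt2$, the Kesten–Stigum bound [7]. Mossel [11] proved this for balanced trees and gave a polynomial lower bound on the other side of the threshold. Daskalakis, Mossel and Roch [4] treated all trees with discretised branch lengths, and [10] gave a faster algorithm for symmetric models. With discretised lengths, logarithmic bounds are also known for reversible models [14] and for maximum likelihood [15].

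These results rely on estimates of ancestral states, and must keep parameter errors from accumulating along the tree. Symmetry makes the parameters unnecessary, while a grid allows them to be rounded to their exact values. Mossel, Roch and Sly [13] dispensed with both devices for reversible and Gaussian models on balanced trees. They draw fresh sites at each level, which costs $O(\log^2 n)$ sites in total, and they left open the bound $O(\log n)$ and the case of general trees. To our knowledge both questions have remained open. For the general Markov model we know of no subpolynomial bound valid for all trees.

Our approach comes from the work of Kostic et al. [8] on dynamical systems. They study a Markov kernel through its conditional expectation (Koopman, or transfer) operator restricted to a feature space, and estimate that operator from the singular value decomposition (SVD) of a whitened cross-covariance. We apply this idea to the kernel joining two *hidden* vertices. The singular values of the estimate certify that the two vertices are close. Its singular vectors tell us how to combine their features into features of a common ancestor. No transition matrix has to be identified.

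Operator methods for latent trees appear in [1, 16], where the estimates use leaf statistics directly and deteriorate with depth. We also borrow the use of three conditionally independent views [3, 12], the log-determinant distance [17], and the averaging principle behind linear root estimators [6, 7]. Our dynamic program resembles those for agreement subtrees [2]. The risk bounds of [8] do not apply here, because our features are computed from the sample on which they are evaluated. We replace them by a conditional permutation argument, of the kind used in permutation tests.

**Contributions.** **1)** We construct ancestral features by operator regression and show that their quality does not decay with depth (Proposition 1). **2)** We show that symmetry among the sites removes the need for fresh samples (Lemma 1). **3)** We give an algorithm for arbitrary trees whose choices preserve this symmetry (Lemma 2). **4)** We deduce that $O(\log n)$ sites suffice for general Markov, reversible and Gaussian models, without discretisation (Theorem 1).

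**Notation.** We write $\|\cdot\|$ for the operator norm and $s(\cdot)$ for the smallest singular value of a square matrix. A *sequence* is a matrix $F$ with one column for each of $k$ sites, and $\langle F,H\rangle=k^{-1}FH^\top$. A vertex $v$ *separates* two vertex sets if every path between them contains $v$, possibly as an endpoint.

## 2 Background on Markov models on trees

Let $T$ be an unrooted tree with leaves $[n]$, $n\ge4$, whose internal vertices have degree three. A Markov model $(X_v)_{v\in T}$ is generated from any root by applying a transition kernel along each edge. If $v$ separates two sets, their states are independent given $X_v$.

Each vertex has a feature map $\phi_v=(\psi_v,\xi_v)$ with mean zero and identity covariance. Here $\psi_v$ takes values in $\mathbb R^r$ and $\xi_v$ may be absent. Put $A_{uv}=\mathbb E[\phi_u(X_u)\phi_v(X_v)^\top]$. We study three classes.

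**Example 1 (General Markov).** The state space is $[q]$, every marginal probability is at least $\pi_0>0$, and the transition matrices are unknown and unrelated. We take $r=q-1$ and let $\psi_v$ be an orthonormal basis of the centred functions of $X_v$.

**Example 2 (Reversible).** The model is stationary and edge $e$ has transition matrix $e^{t_eQ}$. The rate matrix $Q$ is known, irreducible and reversible, with second eigenvalue $-1$ of multiplicity $r$. The lengths $t_e$ are unknown. We let $\psi_v$ be an orthonormal basis of that eigenspace and let $\xi_v$ collect the remaining nonconstant eigenfunctions. We write $\pi_0$ for the least stationary probability.

**Example 3 (Gaussian).** The states $X_v\in\mathbb R^r$ are centred and jointly Gaussian, each with an unknown nonsingular covariance. We take $\psi_v(X_v)=\mathrm{Cov}(X_v)^{-1/2}X_v$.

**Transfer operators.** In each class $\mathbb E[\phi_u(X_u)\mid X_v]=A_{uv}\phi_v(X_v)$. Hence $\|A_{uv}\|\le1$, and $A_{uw}=A_{uv}A_{vw}$ whenever $v$ lies between $u$ and $w$. Moreover
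$$A_{uv}=\mathrm{diag}(G_{uv},R_{uv}),$$
where $G_{uv}$ is the $r\times r$ restriction to the features $\psi$. This invariance is the tree analogue of the well-specified case of [8]. The function $d(u,v)=-\log|\det G_{uv}|$ is additive along paths.

We assume that there are known constants $\theta>1/\sqrt2$ and $f>0$ such that
$$s(G_{uv})\ge\theta\quad\text{and}\quad d(u,v)\ge f\qquad\text{for every edge }uv.\tag{1}$$

**Remark 1.** In Example 2 we have $G_e=e^{-t_e}I$, so (1) is the usual Kesten–Stigum regime $f/r\le t_e\le\log(1/\theta)<\log\sqrt2$. The remaining nonzero eigenvalues of $Q$ are below $-1$. Thus there is $\gamma=\gamma(Q,f)<1$ such that
$$\|R_{uv}\|\le\gamma\, s(G_{uv})\qquad(u\ne v).\tag{2}$$

## 3 Operator Regression between Hidden Vertices

Fix $1/2<\kappa_0<\kappa<\theta^2$ and put
$$K=\frac{3\kappa_0}{2\kappa_0-1},\qquad \rho=K^{-1/2},\qquad \tau=\frac{\rho^2}{4},\qquad \tau'=\frac{\rho^2\tau}{8}.$$
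The *class parameters* are $\theta$ and $f$, together with $(q,\pi_0)$, $Q$ or $r$ in the respective examples. We use one further constant $\varepsilon>0$, sufficiently small in terms of these. Constants hidden in $\mathcal O(\varepsilon)$ depend only on the class parameters.

**Candidates.** A *candidate* is either a leaf or a pair $c=(a,b)$ of candidates with disjoint leaf sets, called its children and ordered by least leaf. It is thus a rooted binary tree on a set $L(c)\subseteq[n]$. Its *parts* are itself and, recursively, the parts of its children. We write $\mathrm{span}(c)$ for the smallest subtree of $T$ containing $L(c)$.

**Definition 1.** A leaf is *valid* and is its own only *port*. A pair $(a,b)$ is *valid* if $a$ and $b$ are valid, their spans are vertex-disjoint, and the path joining the spans ends at a port of $a$ and a port of $b$. This path is the *bridge* of $(a,b)$, and its interior vertices are the *ports* of $(a,b)$. A valid candidate is *sound* if $s(G_{uw})\ge\kappa_0$ whenever $u,w$ are the ends of the bridge of one of its parts.

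A valid candidate describes $T$ correctly on its own leaves, although whole subtrees may be missing along its bridges. Its *territory* $D(c)$ is the set of leaves whose nearest vertex on the bridge of $c$ is an endpoint. For a leaf we set $D(c)=L(c)$. In all cases $L(c)\subseteq D(c)$.

**Probes.** Given a batch of $k$ sites, we attach to each candidate an $r\times k$ sequence $F_c$, its *probe*. We write $\Sigma_{cc'}=\langle F_c,F_{c'}\rangle$.

Probes are normalised by a map $\mathcal N$. In the Gaussian case it is whitening, $H\mapsto\langle H,H\rangle^{-1/2}H$. In the finite cases it centres the sequence, whitens it, replaces every column of norm above $1/\varepsilon$ by zero, and centres again. Every output satisfies $\langle F,F\rangle\preceq I$. In the finite cases it is also centred, with columns of norm at most $2/\varepsilon$. We call any sequence with these properties *normalised*.

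At a leaf $x$, we apply $\mathcal N$ to the indicators of the first $q-1$ states, to $\psi_x(X_x)$, or to $X_x$, in the respective examples.

For a pair $(a,b)$, the probes of $a$ and $b$ are noisy versions of hidden features. We therefore whiten by the covariance of their signal parts. If $a$ is a leaf, let $N_a=I$. If $a=(a_1,a_2)$, let $N_a$ be the symmetric part of
$$\Sigma_{ab}\,\Sigma_{a_1b}^{-1}\,\Sigma_{a_1a_2}\,\Sigma_{ba_2}^{-1}\,\Sigma_{ba}.\tag{3}$$
Define $N_b$ in the same way with $a$ and $b$ exchanged. The operator estimate, its SVD, and the new probe are
$$\widehat G_{ab}=N_a^{-1/2}\Sigma_{ab}N_b^{-1/2}=U\Lambda V^\top,\qquad F_{(a,b)}=\mathcal N\big(U^\top N_a^{-1/2}F_a+V^\top N_b^{-1/2}F_b\big).\tag{4}$$
The SVD is chosen by a fixed measurable rule. If a required inverse or inverse square root does not exist, the quantity being defined is set to zero.

**Accuracy.** Let $\Phi_v,\Psi_v,\Xi_v$ be the sequences of values of $\phi_v,\psi_v,\xi_v$ on the batch, and let $B_{c,v}=\langle F_c,\Psi_v\rangle$. We call $F_c$ *good at* $v$ if
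$$s(B_{c,v})\ge\rho\quad\text{and}\quad\|B_{c,v}^{-1}\langle F_c,\Xi_v\rangle\|\le\sqrt\varepsilon .\tag{5}$$

Let $\mathcal C$ be a family of valid candidates that contains the parts of its members. The batch is *regular* for $\mathcal C$ if the following hold.

- **(R1)** For all vertices $u,v$, we have $\|\langle\Phi_u,\Phi_v\rangle-A_{uv}\|\le\varepsilon$, and the mean column of $\Phi_v$ has norm at most $\varepsilon$.
- **(R2)** For $c\in\mathcal C$, we have $\|\langle F_c,H\rangle-\langle F_c,\Phi_v\rangle\langle\Phi_v,H\rangle\|\le\varepsilon$ in each of two situations: $H=\Phi_w$ and $v$ separates $D(c)$ from $w$; or $H=F_{c'}$ with $c'\in\mathcal C$ and $v$ separates $D(c)$ from $D(c')$.

The batch is *strongly regular* if the same holds with $L$ in place of $D$. This implies regularity.

**Proposition 1.** *Let the batch be regular for $\mathcal C$.*

*(i) The probe of every sound $c\in\mathcal C$ is good at every port of $c$.*

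*(ii) Let $a,b\in\mathcal C$ be sound, and let $(a,b)$ be valid with bridge from $u$ to $w$. Then*
$$\Sigma_{ab}=B_{a,u}G_{uw}B_{b,w}^\top+\mathcal O(\varepsilon).\tag{6}$$
*If also $s(G_{uw})\ge\tau/2$, then $s(\widehat G_{ab})=s(G_{uw})+\mathcal O(\varepsilon)$.*

None of these bounds depends on the depth of the candidate. The proof is in App. B.

## 4 Tree Reconstruction

We split the data into two batches of $k$ sites and compute probes separately on each. A pair $(a,b)$ of candidates with disjoint leaf sets faces two tests.

**Proximity test (first batch).** The pair passes if $s(\Sigma_{ab})\ge\tau$ and $s(\widehat G_{ab})\ge\kappa$.

**Topology test (second batch).** Consider a proper part $c=(c_1,c_2)$ of $(a,b)$ and two parts $c_3,c_4$ with leaves outside $L(c)$. Call this quartet *visible* if $s(\Sigma_{c_ic_j})\ge\tau'$ for all $i\in\{1,2\}$ and $j\in\{3,4\}$. Put $\hat d_{ij}=-\log|\det\Sigma_{c_ic_j}|$. The pair passes if $s(\Sigma_{ab})\ge\tau$ and every visible quartet satisfies
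$$|\hat d_{13}+\hat d_{24}-\hat d_{14}-\hat d_{23}|\le f.\tag{7}$$

**Proposition 2.** *Let $a,b\in\mathcal C$ be sound, with disjoint leaf sets.*

*(i) Suppose the first batch is regular and $(a,b)$ is valid, with bridge from $u$ to $w$. If $(a,b)$ passes the proximity test, it is sound. If $s(G_{uw})\ge\theta^2$, it passes.*

*(ii) Suppose the second batch is strongly regular. If $(a,b)$ is sound, it passes the topology test. If it is not valid, it fails.*

**The algorithm.** Exponentially many candidates could pass both tests, so we keep only representatives. For a leaf $x$ let $m(x)=\{x\}$. For a pair $a$, let $m(a)$ consist of the least leaf of each child. The *signature* of $(a,b)$ is $(m(a),m(b))$. There are at most $n^4$ signatures.

1. Let the table $\mathcal T_0$ consist of the leaves.
2. For $j=1,\dots,n$, form all pairs of members of $\mathcal T_{j-1}$ that have disjoint leaf sets and pass both tests. For each signature, keep the pair with the most leaves, breaking ties by a fixed lexicographic order. Let $\mathcal T_j$ consist of these pairs and the leaves.
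3. Return a member of $\mathcal T_n$ with $n$ leaves, with its root suppressed.

The signature of a valid candidate determines its bridge, and hence its territory (App. A). Each table entry therefore refers to one location in $T$, even though the algorithm does not know $T$.

## 5 Learning Bounds

**Theorem 1.** *Consider any of Examples 1–3 under assumption (1). There is a constant $K_0$, depending only on the class parameters, with the following property. For every tree $T$, every $\delta\in(0,1)$ and every*
$$k\ge K_0\log(n/\delta),$$
*the algorithm returns $T$ from $2k$ independent sites with probability at least $1-\delta$. It uses $O(n^{12}k)$ arithmetic operations and factorisations of $r\times r$ matrices.*

The proof rests on two lemmas. The *site group* is the group of permutations of the $k$ sites in the finite cases, and the orthogonal group $O(k)$ in the Gaussian case. A sequence computed from the data is *equivariant* if applying a group element to the data applies that element to the sequence.

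**Lemma 1.** *Let $v$ separate the fixed vertex sets $D$ and $D'$. Let $F$ be a normalised, equivariant function of the data on $D$. Let $H$ be a normalised function of the data on $D'$, or $H=\Phi_w$ with $w\in D'$. Then*
$$\mathbb P\big\{\|\langle F,H\rangle-\langle F,\Phi_v\rangle\langle\Phi_v,H\rangle\|>\varepsilon\big\}\le c_0^{-1}e^{-c_0k},$$
*where $c_0>0$ depends only on $\varepsilon$ and the class parameters.*

The bound does not involve the number of coefficients fitted in computing $F$, which may be far larger than $k$.

To apply it, define the *ideal algorithm* by replacing the topology test with the condition that $(a,b)$ be valid. This algorithm reads only the first batch. Write $D(\varsigma)$ for the common territory of the valid candidates with signature $\varsigma$.

**Lemma 2.** *In the ideal algorithm, the entry with signature $\varsigma$ in round $j$, including whether it is empty, is a function of the data on $D(\varsigma)$ that is invariant under the site group. Its probe, taken to be zero for an empty entry, is an equivariant function of those data.*

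*Sketch of the proof of Theorem 1.* By Lemmas 1 and 2, the first batch is regular for the ideal tables. The second batch is independent of those tables, so Lemma 1 makes it strongly regular. Proposition 2 then shows that the actual and ideal algorithms agree. A complete subtree of $T$ fills its whole territory, so it wins its table entry. Induction on height puts $T$ in the last table. Details are in App. D. ∎

We add four remarks.

1. Examples 2 and 3 answer the two questions of [13]. In Example 1 with $q=2$, condition (1) only says that the absolute correlation across each edge lies in $[\theta,e^{-f}]$. The channels may be asymmetric and all different.
2. For finite state spaces the order $\log n$ is optimal. There are $(2n-5)!!$ trees and only $q^{nN}$ data sets with $N$ sites.
3. In Example 1 the threshold $1/\sqrt2$ cannot be lowered for any $q\ge2$. Below it, polynomially many sites are needed. This follows from the argument of [11], recalled in App. E.
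4. The second batch is used because a candidate may depend on leaves that lie in its territory but not in its leaf set. The topology test may compare it with exactly those leaves.

## 6 Conclusions

Estimating transfer operators between hidden vertices gives logarithmic sequence length on arbitrary binary trees, without discretisation. For the general Markov model it also dispenses with reversibility, stationarity and a shared rate matrix.

The running time is polynomial but impractical, and we have not optimised $K_0$. For $q\ge3$, our result on the general Markov model constrains all singular values of each edge. Models in which only some directions are above the threshold are covered only in the setting of Example 2, where those directions form a known invariant space.

# Supplementary Material

- App. A collects the geometry of valid candidates.
- App. B and App. C prove Propositions 1 and 2. Both arguments are deterministic.
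- App. D proves Lemmas 1 and 2 and Theorem 1.
- App. E shows that the threshold is sharp.

## A Geometry of Candidates

For a proper part $a$ of a valid candidate, let $\mathrm{top}(a)$ be the end of its parent's bridge that lies in $\mathrm{span}(a)$.

**Lemma 3.** *Let $c$ be valid.*

*(i) Each vertex of $\mathrm{span}(c)$ is a port of exactly one part of $c$.*

*(ii) For a proper part $a$, exactly one edge of $\mathrm{span}(c)$ leaves $\mathrm{span}(a)$, and it does so at $\mathrm{top}(a)$. Two parts $a,a'$ with disjoint leaf sets form a valid pair, with bridge from $\mathrm{top}(a)$ to $\mathrm{top}(a')$. If $L(c)=[n]$, suppressing the root of $c$ gives $T$.*

*(iii) If $c$ is a pair, its signature determines its bridge. Its bridge and leaf set determine $c$.*

*(iv) If $c=(a,b)$ has bridge from $u$ to $w$, then $u$ is the nearest bridge vertex to every leaf of $D(a)$. In particular $D(a)\cup D(b)\subseteq D(c)$.*

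*Proof.* (i) The vertex set of $\mathrm{span}(a,b)$ is the disjoint union of those of $\mathrm{span}(a)$, $\mathrm{span}(b)$ and the interior of the bridge. Apply induction.

(ii) Every edge of $\mathrm{span}(c)$ lies on the bridge of some part. By (i), the bridge of a part not contained in $a$ can meet $\mathrm{span}(a)$ only if that part is the parent of $a$. This proves the first claim.

Parts with disjoint leaf sets have disjoint spans by (i). The path between these spans stays in $\mathrm{span}(c)$, so it joins their tops. If $L(c)=[n]$, every split of $c$ is therefore a split of $T$, and both trees are binary.

(iii) Let $c=(a,b)$ have bridge from $u$ to $w$. The subtree spanned by $m(a)$ lies in $\mathrm{span}(a)$ and contains every port of $a$, including $u$. The same holds for $b$. Thus the bridge is the path joining the subtrees spanned by $m(a)$ and $m(b)$.

Given the bridge and $L(c)$, the set $L(a)$ consists of those leaves of $L(c)$ whose nearest bridge vertex is $u$. If $a$ is a pair, the leaf sets of its children are the intersections of $L(a)$ with the two other branches at $u$. These determine the bridge of $a$, and we recurse.

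(iv) This is clear if $a$ is a leaf. Otherwise the bridge of $a$ uses two edges at $u$, and $D(a)$ lies in the corresponding two branches. The bridge of $c$ uses the third edge. ∎

## B Operator Regression

*Proof of Proposition 1.* We prove (i) by induction on the number of leaves, obtaining (ii) along the way. Apart from Step 3 for leaves, the induction uses only the fixed bounds (5) about smaller candidates. The constants in $\mathcal O(\varepsilon)$ therefore do not grow with depth.

By Cauchy–Schwarz and (R1), every probe satisfies $\|\langle F_c,\Phi_v\rangle\|\le\sqrt{1+\varepsilon}$.

**Step 1: normalisation.** If $\langle H,H\rangle$ is invertible, and $H$ is centred in the finite cases, then
$$\langle\mathcal N(H),\Phi_v\rangle=\langle H,H\rangle^{-1/2}\langle H,\Phi_v\rangle+\mathcal O(\varepsilon).\tag{8}$$
This is exact in the Gaussian case. In the finite cases the whitened columns have mean squared norm $r$. The norms of the deleted columns therefore sum to at most $kr\varepsilon$, and the last centring moves each column by at most $r\varepsilon$. Since $|\phi_v|\le\pi_0^{-1/2}$, (8) follows.

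**Step 2: transport along a bridge.** Let $a,b\in\mathcal C$ form a valid pair with bridge from $u$ to $w$, and let $v$ lie on the bridge. By Lemma 3(iv), $u$ separates $D(a)$ from $v$ and from $D(b)$. The symmetric statement holds for $w$. Regularity gives
$$\langle F_a,\Phi_v\rangle=\langle F_a,\Phi_u\rangle A_{uv}+\mathcal O(\varepsilon),\tag{9}$$
$$\Sigma_{ab}=\langle F_a,\Phi_u\rangle A_{uw}\langle\Phi_w,F_b\rangle+\mathcal O(\varepsilon).\tag{10}$$
If $F_a$ is good at $u$ and $F_b$ is good at $w$, the block $R_{uw}$ contributes $\mathcal O(\sqrt\varepsilon\cdot\sqrt\varepsilon)$ to (10). This gives (6).

**Step 3: leaves.** At a leaf $x$, the input to $\mathcal N$ is an invertible affine image of $\Psi_x$, and a linear image in the Gaussian case. After centring and whitening, it differs from the similarly treated $\Psi_x$ by an orthogonal matrix $W$. By (R1) and (8),
$$B_{x,x}=W+\mathcal O(\varepsilon),\qquad\langle F_x,\Xi_x\rangle=\mathcal O(\varepsilon).$$
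Thus $F_x$ is good at $x$.

**Step 4: the operator estimate.** Let $a,b\in\mathcal C$ be sound, and suppose the probes of all their parts are good at their ports. Let $(a,b)$ be valid with $s(G_{uw})\ge\tau/2$, and write $B=B_{a,u}$. We claim that
$$N_a=BB^\top+\mathcal O(\varepsilon).\tag{11}$$
For a leaf this is Step 3. Otherwise let $a=(a_1,a_2)$ have bridge from $u_1$ to $u_2$, and put
$$P_i=B_{a_i,u_i}G_{u_iu},\qquad P=B_{b,w}G_{wu}.$$
All the matrices $G$ are contractions, so passing to a subpath cannot decrease $s(G)$. Hence $s(P_i)\ge\rho\kappa_0$ and $s(P)\ge\rho\tau/2$. By Lemma 3(ii), formula (6) applies to each pair appearing in (3). Up to $\mathcal O(\varepsilon)$,
$$\Sigma_{ab}=BP^\top,\qquad\Sigma_{a_ib}=P_iP^\top,\qquad\Sigma_{a_1a_2}=P_1P_2^\top.$$
The inverses in (3) are therefore bounded, and substitution gives (11).

Since $BB^\top\succeq\rho^2I$, it follows that
$$U^\top N_a^{-1/2}B_{a,u}=W_a+\mathcal O(\varepsilon),\qquad V^\top N_b^{-1/2}B_{b,w}=W_b+\mathcal O(\varepsilon)\tag{12}$$
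for orthogonal matrices $W_a,W_b$. Together with (6), this gives
$$\Lambda=W_aG_{uw}W_b^\top+\mathcal O(\varepsilon).\tag{13}$$
The singular value claim in (ii) follows.

**Step 5: the signal in the new probe.** Suppose in addition that $c=(a,b)$ is sound, and let $v$ be a port of $c$. Put
$$Y=U^\top N_a^{-1/2}F_a,\qquad Y'=V^\top N_b^{-1/2}F_b,\qquad H=Y+Y'.$$
We have $\langle Y,Y'\rangle=\Lambda$. By (11), both $\langle Y,Y\rangle$ and $\langle Y',Y'\rangle$ are at most $(K+\mathcal O(\varepsilon))I$. By (13), $\Lambda\succeq(\kappa_0-\mathcal O(\varepsilon))I$. The definition of $K$ now gives
$$\langle H,H\rangle\preceq\Big(\frac{2K}{\kappa_0}+2+\mathcal O(\varepsilon)\Big)\Lambda=4\big(K-1+\mathcal O(\varepsilon)\big)\Lambda.\tag{14}$$
This is where $\kappa_0>1/2$ is needed.

Let $S=\langle H,\Psi_v\rangle$, $Z=W_aG_{uv}$ and $Z'=W_bG_{wv}$. By (9), (12) and (13),
$$S=Z+Z'+\mathcal O(\varepsilon),\qquad ZZ'^\top=\Lambda+\mathcal O(\varepsilon).$$
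Since $(Z-Z')(Z-Z')^\top\succeq0$,
$$SS^\top\succeq2(ZZ'^\top+Z'Z^\top)-\mathcal O(\varepsilon)I\succeq(4-\mathcal O(\varepsilon))\Lambda.$$
In particular $S$ is invertible, and hence so is $\langle H,H\rangle$. Comparing with (14) and applying (8), we obtain
$$s(B_{c,v})\ge(K-1)^{-1/2}-\mathcal O(\varepsilon)\ge\rho$$
for small $\varepsilon$.

**Step 6: leakage out of the invariant space.** The second condition in (5) concerns only Example 2. There $G_{uv}=gI$ and $G_{wv}=g'I$ for scalars $g,g'\in[\kappa_0,1]$. The matrix $\Lambda$ is diagonal and nonnegative, so (13) gives $\Lambda=gg'I+\mathcal O(\varepsilon)$. It then gives $W_a=W_b+\mathcal O(\varepsilon)$. Consequently
$$S=(g+g')W_a+\mathcal O(\varepsilon).$$
Goodness of $F_a$ and (12) give $\|\langle Y,\Xi_u\rangle\|\le\sqrt\varepsilon+\mathcal O(\varepsilon)$. Since $v\ne u$, equations (9) and (2) yield
$$\|\langle Y,\Xi_v\rangle\|\le\gamma g\sqrt\varepsilon+\mathcal O(\varepsilon).$$
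The same holds for $Y'$ with $g'$. Therefore
$$\|S^{-1}\langle H,\Xi_v\rangle\|\le\gamma\sqrt\varepsilon+\mathcal O(\varepsilon).$$
Whitening leaves this ratio unchanged. By (8) and Step 5, the rest of $\mathcal N$ changes it by $\mathcal O(\varepsilon)$. As $\gamma<1$, the result is at most $\sqrt\varepsilon$ for small $\varepsilon$. This completes the induction. ∎

## C The Two Tests

*Proof of Proposition 2.* By (6) and goodness, a valid pair satisfies
$$\rho^2s(G_{uw})-\mathcal O(\varepsilon)\le s(\Sigma_{ab})\le s(G_{uw})+\mathcal O(\varepsilon).\tag{15}$$

(i) If the pair passes, (15) gives $s(G_{uw})\ge\tau/2$. Proposition 1(ii) then gives $s(G_{uw})\ge\kappa-\mathcal O(\varepsilon)\ge\kappa_0$. Conversely, if $s(G_{uw})\ge\theta^2$, the same two facts show that the pair passes.

(ii) Call a quartet *anchored* at $z_1,\dots,z_4$ if, for all $i\in\{1,2\}$ and $j\in\{3,4\}$, the pair $(c_i,c_j)$ is valid with bridge from $z_i$ to $z_j$. If the quartet is also visible, (6) gives
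$$\hat d_{ij}=d(z_i,z_j)-\log|\det B_{c_i,z_i}|-\log|\det B_{c_j,z_j}|+\mathcal O(\varepsilon).$$
The left side of (7) then equals $|\Delta|+\mathcal O(\varepsilon)$, where
$$\Delta=d(z_1,z_3)+d(z_2,z_4)-d(z_1,z_4)-d(z_2,z_3).$$
By (15), an anchored quartet is visible whenever its four bridges satisfy $s(G_{z_iz_j})\ge\tau/4$.

**Sound pairs pass.** By (15), $s(\Sigma_{ab})\ge\tau$. By Lemma 3(ii), every tested quartet is anchored at the tops of its members, and a single edge separates $z_1,z_2$ from $z_3,z_4$. Hence $\Delta=0$, and (7) holds.

An invalid pair falls into one of the following two cases.

**The spans intersect.** Choose parts $a'$ of $a$ and $b'$ of $b$ with intersecting spans and the least total number of leaves. Neither is a leaf, because $L(a)$ and $L(b)$ are disjoint. Write $a'=(c_1,c_2)$ and $b'=(c_3,c_4)$.

By minimality, the spans of $c_1,c_2$ avoid $\mathrm{span}(b')$, and those of $c_3,c_4$ avoid $\mathrm{span}(a')$. The intersection therefore lies in the interiors of the two bridges. Since degrees are three, it is a path with at least one edge. Let $\ell\ge f$ be its length.

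The quartet is anchored at the four ends of these bridges, and $|\Delta|=2\ell$. Each connecting path consists of a subpath of each bridge, so $s(G_{z_iz_j})\ge\kappa_0^2\ge\tau/4$. The quartet is thus visible and violates (7).

**The spans are disjoint.** Let the path joining them run from $p\in\mathrm{span}(a)$ to $p'\in\mathrm{span}(b)$. We may assume $s(\Sigma_{ab})\ge\tau$, since otherwise the pair fails. Strong regularity gives (10) with $p,p'$ in place of $u,w$. The $r$-th singular value of $A_{pp'}$ is $s(G_{pp'})$, using (2) in Example 2. Hence $s(G_{pp'})\ge\tau/2$.

By Lemma 3(i), $p$ and $p'$ are ports of parts $a'$ of $a$ and $b'$ of $b$. As $(a,b)$ is invalid, we may assume by symmetry that $a'\ne a$. An edge leaves $\mathrm{span}(a)$ at $p$, and $a$ has at least two leaves, so $p$ is not a leaf. Thus $a'=(c_1,c_2)$ is a pair. Let $c_3$ be its sibling and let $c_4=b'$.

This quartet is anchored at $\mathrm{top}(c_1)$, $\mathrm{top}(c_2)$, $\mathrm{top}(c_3)$ and $p'$. The paths towards $c_3$ and $c_4$ leave the bridge of $a'$ at $z=\mathrm{top}(a')$ and at $p$, respectively. All three edges at $z$ belong to $\mathrm{span}(a)$, so $z\ne p$. Hence
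$$|\Delta|=2d(z,p)\ge2f.$$
The four connecting paths have $s(G)\ge\min(\kappa_0^2,\kappa_0\tau/2)\ge\tau/4$. Again the quartet is visible and violates (7). ∎

## D Learning Bounds

*Proof of Lemma 1.* Let $\mathbf X_D$ denote the states of all $k$ sites on $D$.

**Finite state spaces.** Given the data, draw $\varpi$ uniformly among the site permutations that preserve $\mathbf X_v$. Conditionally on $\mathbf X_v$, the arrays $\mathbf X_D$ and $\mathbf X_{D'}$ are independent. The sites of $\mathbf X_D$ are also independent, each with a law depending only on its state at $v$. Thus
$$(\varpi\mathbf X_D,\mathbf X_v,\mathbf X_{D'})\overset{d}{=}(\mathbf X_D,\mathbf X_v,\mathbf X_{D'}).\tag{16}$$
Let $\Pi$ average a sequence over sites that share the same state at $v$. Then $\Pi\varpi=\Pi$, and equivariance gives
$$\langle F-\Pi F,H\rangle\overset d=\langle\varpi F-\Pi F,H\rangle.\tag{17}$$

Fix the data on the right side of (17). Each entry has mean zero over $\varpi$. All columns of $F$ and $H$ have norm at most $M=\max(2/\varepsilon,\pi_0^{-1/2})$, so a transposition changes an entry by at most $4M^2/k$.

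Following [9], reveal $\varpi$ one value at a time. The completions of any two possible next values are matched by a transposition, so the martingale increments are at most $4M^2/k$. By Azuma's inequality, each entry of (17) exceeds $t$ in absolute value with probability at most $2\exp(-kt^2/(32M^4))$.

Let $\bar\Phi_v$ be $\Phi_v$ with a row of ones added, and put $\Gamma=\langle\bar\Phi_v,\bar\Phi_v\rangle$. The map $\Pi$ is the orthogonal projection onto the row space of $\bar\Phi_v$. When $\Gamma$ is invertible,
$$\langle\Pi F,H\rangle=\langle F,\bar\Phi_v\rangle\,\Gamma^{-1}\langle\bar\Phi_v,H\rangle.$$
By Hoeffding's inequality, $\|\Gamma-I\|\le t$ outside an event of exponentially small probability. Since $F$ is centred, replacing $\Gamma^{-1}$ by $I$ gives $\langle F,\Phi_v\rangle\langle\Phi_v,H\rangle$. A sufficiently small constant $t$ proves the lemma.

**Gaussian states.** Let $\Pi$ project onto the row space of $\Phi_v$. Draw $\varpi$ from Haar measure on the orthogonal maps that fix this space pointwise. The array $\mathbf X_D$ is a linear function of $\mathbf X_v$ plus noise with independent, identically distributed centred Gaussian columns. That noise is independent of $(\mathbf X_v,\mathbf X_{D'})$. Hence (16) and (17) hold again.

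Outside an event of exponentially small probability, $\langle H,H\rangle\preceq2I$ and $\|\langle\Phi_v,\Phi_v\rangle-I\|\le t$. Given such data, each entry on the right of (17) is a coordinate of a uniform unit vector in dimension $k-r$, multiplied by at most $\sqrt2$. It exceeds $t$ in absolute value with probability at most $2e^{-(k-r)t^2/4}$. We conclude as before, with $\Phi_v$ in place of $\bar\Phi_v$. ∎

*Proof of Lemma 2.* For a fixed candidate $c$, the probe is an equivariant function of the data on $L(c)$. Indeed, $\mathcal N$ is equivariant, and all coefficient matrices in (3) and (4) are computed from invariant inner products. The outcome of the proximity test is invariant for the same reason.

We now use induction on $j$. By Lemma 3(iv), the children of any valid pair with signature $\varsigma$ have territories contained in $D(\varsigma)$. The entry $(j,\varsigma)$ can therefore be computed from the leaves in $D(\varsigma)$ and the entries $(j-1,\varsigma')$ with $D(\varsigma')\subseteq D(\varsigma)$.

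Those entries are invariant functions of the data on $D(\varsigma)$, and so are the outcomes of their proximity tests. Validity, the number of leaves and the tie-breaking rule depend only on the candidates and on $T$. The selected candidate is thus invariant, and its probe is equivariant. ∎

*Proof of Theorem 1.* Let $\mathcal C$ be the union of the ideal tables. It has $O(n^5)$ members, all valid, and it contains the parts of its members.

**Regularity.** For the first batch, index probes by leaves and by pairs $(j,\varsigma)$. This index set and the associated territories are deterministic. By Lemma 2, Lemma 1 applies to each of the $O(n^{11})$ instances of (R2).

For the second batch, condition on the first. The family $\mathcal C$ is then fixed, and the probe of $c$ is an equivariant function of the second batch on $L(c)$. Lemma 1 therefore applies to each of the $O(n^{11})$ conditions for strong regularity.

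Condition (R1) follows from Hoeffding's inequality, or from Bernstein's inequality in the Gaussian case. For $K_0$ large enough, a union bound shows that with probability at least $1-\delta$ the first batch is regular and the second is strongly regular. We work on this event.

**The two algorithms agree.** By Proposition 2(i) and induction, every member of $\mathcal C$ is sound. Suppose the actual and ideal tables agree in round $j-1$.

A pair accepted by the ideal algorithm is sound, so it passes the topology test. A pair accepted by the actual algorithm passes the topology test, so it is valid. The accepted pairs are therefore the same, and the tables agree in round $j$.

**The true tree appears.** Call the rooted tree on one side of an edge of $T$ a *clade*. By induction, every clade $c$ is valid and has its root as its only port. If $c$ is not a leaf, its bridge has two edges, so $s(G_{uw})\ge\theta^2$. Moreover $L(c)=D(c)$.

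If both children of $c$ are in $\mathcal T_{j-1}$, then $c$ is accepted by Proposition 2(i). Every other valid candidate with its signature has a leaf set contained in $D(c)$, and the containment is strict by Lemma 3(iii). Hence $c\in\mathcal T_j$. It follows that $\mathcal T_j$ contains all clades of height at most $j$.

The same argument applies to the pair formed by the two clades of an edge, whose bridge is that edge. Thus $\mathcal T_n$ contains a candidate with $n$ leaves. By Lemma 3(ii), every such member of $\mathcal T_n$ yields $T$.

**Running time.** There are $n$ rounds, with $O(n^8)$ pairs per round and $O(n^3)$ quartets per pair. With probes stored, each quartet costs $O(k)$ operations. ∎

## E Sharpness of the Threshold

Fix $0<\theta<1/\sqrt2$ and consider the two-state symmetric model with correlation $\theta$ on every edge. We use the following inequality of [6]: the mutual information between the root and the leaves is at most the sum of the mutual informations between the root and each leaf. On a complete binary tree of depth $h$, it is therefore at most $(2\theta^2)^h$.

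Join four such trees along a quartet, so that $n=4\cdot2^h$. Compare two different resolutions of this quartet. The four blocks of leaves have the same marginal laws under both resolutions.

By the chain rule and data processing, the Kullback–Leibler divergence from either joint law to the product of these marginals is at most $4(2\theta^2)^h$ per site. By Pinsker's inequality and the triangle inequality, the two laws of $N$ sites are within total variation distance $\sqrt{8N(2\theta^2)^h}$. Success probability $3/4$ on both trees thus requires
$$N\ge\frac1{32}\Big(\frac n4\Big)^{\log_2(1/(2\theta^2))}.$$

For $q>2$, take a uniform root, run this model on states $\{1,2\}$, and let every other state be copied unchanged along all edges. In a suitable basis $G_e=\mathrm{diag}(\theta,1,\dots,1)$, so the two inequalities in (1) hold with $f=\log(1/\theta)$. A site of this model can be simulated from a two-state site without knowing the tree. The same lower bound therefore holds for every $q$.
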